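# Identifying Gaussian latent variable causal models from one observation per environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perturbation data help to identify causal structure, but guarantees that allow for perturbed latent confounders typically require a large sample from each environment. We ask what can be learned in the model of Taeb, Gamella, Heinze-Deml and Bühlmann when each environment is observed only once. The data then form an overcomplete Gaussian mixture whose mixing law is in general not identifiable. We prove that, under dense latent effects and heterogeneous interventions, second and fourth moments still determine the number of latent variables. They also determine the intervention targets and the parents of every target, apart from one exceptional type of rival model. This exception is absent for generic perturbations of two or more latent variables, and a sparsity penalty removes it in graphs without hubs. The perturbation strengths may be dependent, and the number of latent variables may be proportional to the number of observed ones. We also give models that are identifiable from two observations per environment but not from one.

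## 1 Introduction

Observational Gaussian data determine a directed acyclic graph (DAG) at best up to Markov equivalence. Data from perturbed environments reveal more, even if the perturbations are unknown. Taeb et al. (2021) study the case in which the perturbations reach both the observed variables and their latent confounders. They give conditions under which a penalized likelihood, UT-LVCE, recovers the interventional equivalence class.

Those authors point to small environments as a strength of the likelihood approach, and they compare their model to a random effects model. Their guarantees, however, let the sample size of *every* environment diverge. This leaves a natural question: **how many observations per environment does identification require?**

In this paper, we study the extreme case of one observation, which amounts to pooling the data and discarding the environment labels. There are three obstacles.

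- The likelihood is unbounded, so it cannot score DAGs.
- The distribution of the covariance matrices across environments cannot be recovered.
- The pooled data have more sources than sensors, and these sources are dependent. A drought, for instance, changes the variability of many reservoirs at once.

We show that one observation nevertheless suffices. Theorem 4 compares the population model with an arbitrary rival that has the same second and fourth moments and no more latent variables. Either the rival has the correct targets and the correct structural equation coefficients at every target, or two exceptional things happen together: the latent perturbations have a particular symmetry, and one of the two graphs has a hub. This result needs neither faithfulness nor sparsity. We deduce a characterization of the interventional equivalence class (Theorem 6) and a consistent estimator of it (Corollary 7).

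The exception does occur, and it separates one observation from two. Isotropic Wishart perturbations of the latent covariance allow a latent variable to pass for the noise of an observed one. A second observation per environment exposes the exchange (Corollary 5).

### 1.1 Related work

The backShift method (Rothenhäusler et al., 2015) uses environment-wise covariances and unperturbed confounders. Gamella et al. (2022) characterize the equivalence class without confounders. More recently, Zou et al. (2026) identify confounded DAGs from heteroscedasticity, using observed auxiliary variables that are uncorrelated with the cross-products of the errors. Xu et al. (2026) treat confounding through representations identified from multiple domains. Closer to our sampling scheme, Guo et al. (2023) use pairs of exchangeable observations, and Kumar et al. (2024) separate finite mixtures of interventions. Neither of these two treats perturbed latent factors.

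The closest mathematical results concern component analysis. Dependent variances go back at least to Hyvärinen and Hurri (2004). Mesters and Zwiernik (2024) and Ribot et al. (2025) identify dependent sources under genericity conditions, but require a square mixing matrix, which excludes confounders. Overcomplete results (Eriksson and Koivunen, 2004; Wang and Seigal, 2024) and their causal counterparts (Hoyer et al., 2008; Salehkaleybar et al., 2020) require independent sources. We treat overcompleteness and dependence together, and we also allow unperturbed Gaussian sources and changing latent correlations.

Our proofs borrow the use of disjoint full-rank sets of rows from Anderson and Rubin (1956), the base packing theorem of Edmonds (1965), and a Frobenius norm comparison of the kind behind the contrasts of Comon (1994).

### 1.2 Notation

We write $[p]=\{1,\dots,p\}$, $\mathbf e_i$ for a standard basis vector, and $a\circ b$ for the entrywise product. The number of nonzero entries of $a$ is $\|a\|_0$. The space of vectors supported on $T$ is $\mathbb R^T$. The restrictions of a vector and of a subspace to $T$ are $a_T$ and $N|_T$. For a DAG $\mathcal D$, the number of edges is $\|\mathcal D\|_{\ell_0}$ and the number of children of $k$ is $\mathrm{ch}_{\mathcal D}(k)$. The class $\mathcal I\text{-MEC}(\mathcal D)$ consists of the DAGs that are Markov equivalent to $\mathcal D$ and give each node of $\mathcal I$ the same parents as $\mathcal D$.

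## 2 Modeling framework and pooled moments

### 2.1 Modeling framework

We use the structural equations of Taeb et al. (2021) and draw the environments at random, in the manner of Kiefer and Wolfowitz (1956). A *model* $\theta$ with $h$ latent variables consists of:

- a matrix $B\in\mathbb R^{p\times p}$ whose graph $\mathcal D$, with $j\to i$ when $B_{ij}\ne0$, is acyclic;
- a matrix $\Gamma\in\mathbb R^{p\times h}$;
- a joint law, with finite second moments, for a positive diagonal $p\times p$ matrix $\Omega$ and a positive definite $h\times h$ matrix $\Psi$.

Each environment draws its own $(\Omega,\Psi)$. Given this draw, its observations are independent copies of
$$X=BX+\Gamma H+\epsilon,\qquad \epsilon\sim\mathcal N(0,\Omega),\quad H\sim\mathcal N(0,\Psi),$$
with $\epsilon$ and $H$ independent. The additive interventions are included in $\epsilon$, and all environments have mean zero. With $A=(\mathrm{Id}-B)^{-1}$, the covariance of an environment is the random matrix
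$$\Sigma=A(\Omega+\Gamma\Psi\Gamma^T)A^T .$$
The targets are $\mathcal I=\{i:\operatorname{Var}(\Omega_{ii})>0\}$. By absorbing a factor into $\Gamma$, we always take $\mathbb E\Psi=\mathrm{Id}$. We also put $\bar\Sigma_{X|H}=A\,\mathbb E[\Omega]A^T$.

Stars denote the population model, which has $h$ latent variables. We call $B^\star$ *identifiable from $n$ observations per environment* if it is shared by every model with at most $h$ latent variables that gives the same joint law to $n$ observations from one environment.

For $n=1$, the UT-LVCE likelihood is almost surely unbounded as soon as a target $i$ has a parent $k$. To see this, choose $B_{ik}$ so that the $i$th residual vanishes in one environment, set $\Gamma_{i,:}=0$, and send that environment's $\Omega_{ii}$ to zero. We therefore work with moments.

### 2.2 Moment equivalent models

A single observation satisfies
$$\mathbb E XX^T=\mathbb E\Sigma,\qquad \mathbb E(t^TX)^4=3\,\mathbb E(t^T\Sigma t)^2 .$$
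Two observations from the same environment also give $\mathbb E[X_1X_1^T\otimes X_2X_2^T]=\mathbb E[\Sigma\otimes\Sigma]$.

**Definition 1 (Equivalent models).** Two models are *1-equivalent* if they share $\mathbb E\Sigma$ and the quartic form $t\mapsto\operatorname{Var}(t^T\Sigma t)$. They are *2-equivalent* if they share $\mathbb E\Sigma$ and the form
$$C(t_1,t_2,t_3,t_4)=\operatorname{Cov}(t_1^T\Sigma t_2,\;t_3^T\Sigma t_4).$$

Equal laws for one observation imply 1-equivalence, and equal laws for $n\ge2$ observations imply 2-equivalence. The form $C$ reveals the linear space in which $\Sigma$ fluctuates. The quartic reveals only the symmetrization of $C$.

## 3 Identifiability guarantees

We first exhibit ambiguities that cannot be removed (Section 3.1). We then describe the equivalent models (Section 3.2) and select among them (Section 3.3).

### 3.1 Impossibility results under symmetric latent perturbations

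**Definition 2 (Invariant directions and axes).** A unit vector $g\in\mathbb R^h$ is an *invariant direction* of $\Psi$ if it is almost surely an eigenvector of $\Psi$. It is an *axis* of $\Psi$ if
$$\operatorname{Cov}(g^T\Psi z,\,g^T\Psi g)=\operatorname{Cov}(g^T\Psi z,\,z^T\Psi z)=0\quad\text{for all }z\perp g .$$

Every invariant direction is an axis, and for $h=1$ both always exist.

For $h\ge2$, **almost every covariance matrix of the entries of $\Psi$ yields no axis.** Indeed, let $f(z)=\operatorname{Var}(z^T\Psi z)$. A given $g$ is an axis exactly when $f(\tau g+z)$, for $z\perp g$, has no terms odd in $\tau$. These are $(h-1)+\binom{h+1}3$ independent linear conditions on $f$, while $g$ has only $h-1$ degrees of freedom. The quartics with an axis therefore form a null set. So does its preimage under the surjective linear map from the covariance matrix to $f$.

**Proposition 3 (Exchanging a latent variable with a noise term).** *Suppose that $h\ge1$ and $\|\Gamma^\star g\|_0\ge2$ for every $g\ne0$.*

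1. *If $\Psi^\star$ has an invariant direction, then $B^\star$ is not identifiable from any number of observations per environment.*
2. *If $\Psi^\star$ is independent of $\Omega^\star$ and its law is invariant under orthogonal conjugation, then $B^\star$ is not identifiable from one observation per environment.*

The proof is in Appendix A. The first part adapts an exchange known for non-Gaussian models (Hoyer et al., 2008; Salehkaleybar et al., 2020). The second part is specific to single observations.

### 3.2 Characterization of equivalent models under dense latent effects

We measure the denseness of the latent effects by
$$w^\star=\min_{g\neq0}\|(\Gamma^\star g)_{\mathcal I^\star}\|_0 ,$$
with $w^\star=\infty$ if $h=0$.

**Assumption 1** (dense latent effects): $w^\star>54h$.

**Assumption 2** (heterogeneous interventions): any $2h+2$ or fewer of the random variables $\Omega^\star_{ii}$, $i\in\mathcal I^\star$, are linearly independent.

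If any $h$ rows of $\Gamma^\star$ are independent, Assumption 1 reads $|\mathcal I^\star|\ge55h$. Assumption 2 excludes only exact linear relations among a few variances. It permits strong dependence, and it does not restrict the latent perturbations.

**Theorem 4 (Equivalent models).** *Suppose that Assumptions 1–2 hold. Let $\theta'$ be any model with $h'\le h$ latent variables that is 1-equivalent to $\theta^\star$. Then $h'=h$, and all but at most $2h$ of the columns $A^\star_{:,i}$, $i\in\mathcal I^\star$, are proportional to columns of $A'$. Moreover, at least one of the following holds.*

*(a) We have $\mathcal I'=\mathcal I^\star$, $\ \bar\Sigma'_{X|H}=\bar\Sigma^\star_{X|H}$, and $B'_{i,:}=B^\star_{i,:}$ for every $i\in\mathcal I^\star$.*

*(b) The matrix $\Psi^\star$ has an axis, and some node $k$ satisfies $\mathrm{ch}_{\mathcal D^\star}(k)+\mathrm{ch}_{\mathcal D'}(k)\ge w^\star-2$.*

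*If the models are 2-equivalent, the axis in (b) can be taken to be an invariant direction.*

The proof occupies Appendices B–D. The rival is not required to satisfy either assumption.

The main step removes the overcompleteness. Each structural equation of the rival forces a cubic form to vanish on a subspace of codimension at most $2h+1$. We show that the equation can then involve at most two of the intervened noise terms, outside a fixed set of $O(h)$ of them. A counting argument matches most of these noise terms between the two models. The matched terms serve as proxies through which the fourth moments of the remaining sources, including $H$, can be read off.

**Corollary 5 (One observation versus two).** *Suppose that Assumptions 1–2 hold and $\mathcal I^\star=[p]$. For any DAG and any edge weights:*

1. *If $\Psi^\star$ has no axis, then $B^\star$ is identifiable from one observation per environment.*
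2. *For each $n\ge2$, $B^\star$ is identifiable from $n$ observations per environment if and only if $\Psi^\star$ has no invariant direction.*
3. *If $\Psi^\star\sim\mathrm{Wishart}_h(\nu,\mathrm{Id}/\nu)$ with $\nu\ge h\ge2$, independently of $\Omega^\star$, then two observations per environment are necessary and sufficient.*

*Proof.* Combine Theorem 4 with Proposition 3. For the last part, $g^T\Psi^\star z$ has variance $1/\nu$ for orthonormal $g,z$, so there is no invariant direction. ∎

For loadings in general position, the corollary allows $h\le p/55$. This order is optimal, since with $p$ latent variables every connectivity matrix fits the data (Taeb et al., 2021, Section 3.1).

### 3.3 Equivalence class characterization

The models in case (b) can be removed with the regularizer of Taeb et al. (2021),
$$\mathcal R_\gamma(\mathcal D,\mathcal I)=\|\mathcal D\|_{\ell_0}+p\,\mathrm{degree}[\mathrm{moral}(\mathcal D)]+\gamma|\mathcal I| .$$
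We fix $0<\gamma\le1$ and write $d^\star$ for the maximal degree of the moral graph of $\mathcal D^\star$.

**Assumption 3** (faithfulness): $\mathcal N(0,\bar\Sigma^\star_{X|H})$ is faithful to $\mathcal D^\star$.

**Theorem 6 (Equivalence class from one observation per environment).** *Suppose that Assumptions 1–3 hold, and that either $\Psi^\star$ has no axis or $w^\star>3d^\star+3$. Among the models that are 1-equivalent to $\theta^\star$, minimize first the number of latent variables and then $\mathcal R_\gamma$. Every minimizer has $h$ latent variables and targets $\mathcal I^\star$. The DAGs of the minimizers are exactly $\mathcal I^\star\text{-MEC}(\mathcal D^\star)$.*

The proof is in Appendix E.

For comparison, the incoherence assumption of Taeb et al. (2021) forces $p>32d^\star h$. If all variables are targets and the loadings are in general position, our size requirement is $p\ge\max\{55h,\;h+3d^\star+3\}$. Both $h$ and $d^\star$ may thus be proportional to $p$. In exchange, we require many targets and a different heterogeneity condition, so neither set of assumptions contains the other.

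## 4 Scoring DAGs with pooled data

Let $\hat\mu$ collect the empirical second and fourth moments of $m$ observations from independent environments. Let $\mu(\theta)$ be the corresponding moments of a model.

For $\bar h\le p$, a DAG $\mathcal D$ and a set $\mathcal I$, let $\mathcal F_\rho(\bar h,\mathcal D,\mathcal I)$ contain the models with $\bar h$ latent variables, graph contained in $\mathcal D$, and targets contained in $\mathcal I$. For compactness we also require $\|B\|_F,\|\Gamma\|_F\le\rho$, and that the eigenvalues of $\Omega$ and $\Psi$ lie in $[1/\rho,\rho]$ almost surely. Accept the triple if
$$\min_{\theta\in\mathcal F_\rho(\bar h,\mathcal D,\mathcal I)}\|\hat\mu-\mu(\theta)\|\le\tau_m .$$
Return the accepted triples that minimize first $\bar h$ and then $\mathcal R_\gamma$.

**Corollary 7 (Consistency).** *In the setting of Theorem 6, suppose that the eigenvalues of $\Omega^\star$ and $\Psi^\star$ are bounded away from zero and infinity. Fix a sufficiently large $\rho$, and let $\tau_m\to0$ with $\sqrt m\,\tau_m\to\infty$. With probability tending to one, the output is*
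$$\{(h,\mathcal D,\mathcal I^\star):\mathcal D\in\mathcal I^\star\text{-MEC}(\mathcal D^\star)\}.$$

The proof is in Appendix E.

## 5 Discussion and future work

We showed that the interventional equivalence class can be identified without replication within environments, even under perturbed latent confounding. Several questions remain. The constant 54 comes from our counting argument, and we do not expect it to be sharp. Corollary 5 gives an exact criterion for two or more observations, whereas for one observation it leaves open some laws that have an axis but no invariant direction. Finally, the procedure of Section 4 searches over all DAGs. An efficient algorithm with finite-sample guarantees would be valuable.

# Supplementary Material

Throughout the supplement we drop the stars from the population model.

## A Proof of Proposition 3

*Part 1.* Order the variables so that $A$ is unit lower triangular. Rotate the latent coordinates so that $\mathbf e_1$ is invariant. Then $\Psi$ is block diagonal with first block $\Psi_{11}$.

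Let $v=A\Gamma\mathbf e_1$, and let $i$ be the first index with $v_i\ne0$. The matrix $\Sigma$ contains the two summands $\Omega_{ii}A_{:,i}A_{:,i}^T$ and $\Psi_{11}vv^T$, whose roles we exchange.

Obtain $A'$ from $A$ by replacing column $i$ with $v/v_i$. This matrix is again unit lower triangular. Obtain $A'\Gamma'$ from $A\Gamma$ by replacing the first column with $(\mathbb E\Omega_{ii})^{1/2}A_{:,i}$. Set $\Omega'_{ii}=v_i^2\Psi_{11}$ and $\Psi'_{11}=\Omega_{ii}/\mathbb E\Omega_{ii}$, and leave all other entries unchanged. Then $\Sigma'=\Sigma$ almost surely. Since $\Gamma\mathbf e_1$ is not a multiple of $\mathbf e_i$, we have $A'\neq A$.

*Part 2.* For each $z$, the variable $z^T\Psi z$ has the law of $\|z\|^2\Psi_{11}$. The characteristic function of $(\epsilon,H)$ at $(t,z)$ is
$$\mathbb E e^{-t^T\Omega t/2}\;\mathbb E e^{-z^T\Psi z/2},$$
so it is unchanged when $\Psi$ is replaced by $\Psi_{11}\mathrm{Id}$. The resulting model has an invariant direction, and Part 1 applies to it. ∎

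## B Cubic forms that vanish on a subspace

Let $\omega_i=\Omega_{ii}/\mathbb E\Omega_{ii}$. Then $\mathbb E\omega=\mathbf 1$, and $\omega_i=1$ for $i\notin\mathcal I$. Assumption 2 gives
$$\operatorname{Var}(\omega_i-\omega_k)>0\qquad\text{for } i\in\mathcal I,\ k\ne i. \tag{B.1}$$
Define
$$c(a,b)=\operatorname{Cov}(\omega^Ta,\omega^Tb),\qquad \varphi_u(t)=c(u\circ t,\;t\circ t).$$
If the cubic $\varphi_u$ vanishes on a subspace, then polarization gives, for $t_1,t_2,t_3$ in that subspace,
$$c(u\circ t_1,t_2\circ t_3)+c(u\circ t_2,t_1\circ t_3)+c(u\circ t_3,t_1\circ t_2)=0. \tag{B.2}$$

Fix $G\subseteq\mathcal I$. For a subspace $N\subseteq\mathbb R^G$, let $N^\perp$ be its orthogonal complement within $\mathbb R^G$. We use two notions.

- $N$ is *$k$-spread* if $\dim(N\cap\mathbb R^T)\le|T|/k$ for all $T\subseteq G$.
- A set $P\subseteq G$ is *determining* if restriction to $P$ is injective on $N$. Equivalently, every $s\in\mathbb R^G$ has a *completion* $s+\sigma\in N^\perp$ with $\sigma\in\mathbb R^P$.

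Edmonds (1965) proved that a matroid on $G$ with rank function $r$ has $k$ disjoint bases if and only if $|T|\ge k(r(G)-r(G\setminus T))$ for all $T\subseteq G$. Take $r(P)=\dim N|_P$, so that $r(G)-r(G\setminus T)=\dim(N\cap\mathbb R^T)$. It follows that if $N$ is $k$-spread, then $G$ can be partitioned into $k$ determining sets. These may be empty if $N=0$.

**Lemma 8.** *Let $N\subseteq\mathbb R^G$ be 5-spread and let $u\in\mathbb R^G$. If $\varphi_u$ vanishes on $N^\perp$, then $u\circ(\omega-\mathbf 1)\in N$ almost surely.*

*Proof.* Partition $G$ into determining sets $P_1,\dots,P_5$, and fix $i\in P_1$. For $a=2,\dots,5$, let $t_a$ be a completion of $\mathbf e_i$ on $P_a$, and put $\lambda_a=c(u\circ t_a,\mathbf e_i)$. We have $t_a\circ t_b=\mathbf e_i$ for $a\ne b$. By (B.2), any three of the four numbers $\lambda_a$ sum to zero. Hence all four are zero.

Now let $t\in N^\perp$ be supported on $P_1\cup P_a$. Choose distinct $b,b'\notin\{1,a\}$. Both $t\circ t_b$ and $t\circ t_{b'}$ are multiples of $\mathbf e_i$, so (B.2) applied to $t,t_b,t_{b'}$ gives $c(u\circ t,\mathbf e_i)=0$.

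Such vectors $t$ span $N^\perp$. Indeed, given an element of $N^\perp$, complete each of its restrictions to $P_2,\dots,P_5$ on $P_1$. Subtracting these four completions leaves an element of $N^\perp$ supported on $P_1$.

By symmetry among the five sets, $c(u\circ t,\mathbf e_i)=0$ for all $t\in N^\perp$ and $i\in G$. Therefore $\operatorname{Var}(\omega^T(u\circ t))=c(u\circ t,u\circ t)=0$. Thus $u\circ(\omega-\mathbf 1)$ is almost surely orthogonal to $N^\perp$. ∎

**Lemma 9.** *Suppose that Assumption 2 holds. Let $N\subseteq\mathbb R^G$ be 10-spread with $\dim N\le2h$, and let $u\in\mathbb R^G$.*

1. *If $\varphi_u$ vanishes on $N^\perp\cap u^\perp$, then $\|u\|_0\le2$.*
2. *If $\varphi_u$ vanishes on $N^\perp$, then $u=0$.*

*Proof.* Assume the hypothesis of Part 1, and put $N^+=N+\mathbb Ru$.

*Step 1: if $G_1\subseteq G$ and $N^+|_{G_1}$ is 5-spread, then $u_{G_1}=0$.* Apply Lemma 8 on $G_1$. Since $u_{G_1}\in N^+|_{G_1}$, we obtain $u_{G_1}\circ\omega\in N^+|_{G_1}$ almost surely.

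Let $S$ be the support of $u_{G_1}$. By Assumption 2, the smallest subspace that contains $u_{G_1}\circ\omega$ almost surely has dimension at least $\min\{|S|,2h+2\}$. It lies in $N^+|_{G_1}\cap\mathbb R^S$, whose dimension is at most $\min\{|S|/5,2h+1\}$. Hence $S$ is empty.

*Step 2: $u$ has at most four nonzero entries.* Suppose that $u\neq0$. By Step 1, $N^+$ is not 5-spread, so $r=\dim(N^+\cap\mathbb R^T)>|T|/5$ for some $T$. Since $\dim(N\cap\mathbb R^T)\ge r-1$,
$$10(r-1)\le|T|<5r .$$
Thus $r=1$, $|T|\le4$ and $N\cap\mathbb R^T=0$. Consequently some element of $u+N$ is supported on $T$.

On $G_1=G\setminus T$ we therefore have $N^+|_{G_1}=N|_{G_1}$. This space is 5-spread: if it meets $\mathbb R^{T'}$ in dimension $r'\ge1$, then $|T'|+4\ge10r'$. Step 1 now shows that $u$ is supported on $T$.

*Step 3: $u$ has at most two nonzero entries.* The space $N|_{G_1}$ has three disjoint determining sets. They are also determining for $N$, because $N\cap\mathbb R^T=0$. Complete any $s\in\mathbb R^T\cap u^\perp$ on each of them. The three completions lie in $N^\perp\cap u^\perp$, and (B.2) reduces to $3\varphi_u(s)=0$.

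Suppose, after relabeling, that $u_1u_2u_3\ne0$. On $\mathbb R^{\{1,2,3\}}$ the cubic vanishes on a plane, so it factors as
$$\sum_{i,k}u_ic_{ik}s_is_k^2=\Big(\sum_iu_is_i\Big)\Big(\sum_iq_is_i^2+\sum_{i<k}q_{ik}s_is_k\Big),$$
where $c_{ik}=\operatorname{Cov}(\omega_i,\omega_k)$. The coefficients of $s_i^3$ give $q_i=c_{ii}$. Those of $s_is_k^2$ and $s_i^2s_k$ give
$$u_kq_{ik}=u_i(c_{ik}-c_{kk}),\qquad u_iq_{ik}=u_k(c_{ik}-c_{ii}).$$
Together with (B.1), these imply
$$\frac{q_{ik}}{u_iu_k}=-\frac{\operatorname{Var}(\omega_i-\omega_k)}{u_i^2+u_k^2}<0 .$$
The coefficient of $s_1s_2s_3$ gives $\sum_{i<k}q_{ik}/(u_iu_k)=0$, a contradiction. This proves Part 1.

For Part 2, Lemma 8 and Part 1 show that $u\circ(\omega-\mathbf 1)$ lies in $N$ and has at most two nonzero entries. It is zero because $N$ is 10-spread. No $\omega_i$ with $i\in G$ is constant, so $u=0$. ∎

## C Removing the overcompleteness

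Let $\theta'$ be as in Theorem 4. Define
$$R=(\mathbb E\Omega)^{-1/2}(\mathrm{Id}-B),\qquad R'=(\mathbb E\Omega')^{-1/2}(\mathrm{Id}-B'),\qquad Q=RR'^{-1},$$
and put $\Lambda=RA\Gamma$, $\Lambda'=RA'\Gamma'$ and $\omega'_j=\Omega'_{jj}/\mathbb E\Omega'_{jj}$. Note that $\Lambda$ is a row rescaling of $\Gamma$. We replace $X$ by $RX$ in both models, which preserves equivalence. The covariances become
$$\Sigma=\operatorname{diag}(\omega)+\Lambda\Psi\Lambda^T,\qquad \Sigma'=Q\operatorname{diag}(\omega')Q^T+\Lambda'\Psi'\Lambda'^T .$$
We call the last $h$ coordinates of $\mathbb R^{p+h}$ latent.

**Proposition 10 (Lifting to the sources).** *Under Assumptions 1–2, $h'=h$. There are an orthogonal matrix $O$ of size $p+h$ and a partition of $[p+h]$ into blocks with the following properties.*

1. *We have $[Q,\Lambda']=[\mathrm{Id},\Lambda]\,O$.*
2. *Every column of $O$ is supported in a single block. One block contains all latent coordinates and the supports of the last $h$ columns.*
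3. *Put $\Xi=\operatorname{diag}(\omega)\oplus\Psi$ and $\Xi'=O(\operatorname{diag}(\omega')\oplus\Psi')O^T$. For every $s$ supported in a single block,*
$$\operatorname{Var}(s^T\Xi s)=\operatorname{Var}(s^T\Xi's). \tag{C.1}$$
4. *Under 2-equivalence, $\operatorname{Var}(s^T\Xi\tilde s)=\operatorname{Var}(s^T\Xi'\tilde s)$ whenever $s$ and $\tilde s$ are supported in the same block.*

*Proof.* Let $y_j$ be the columns of $Q$, and let $f_j$ be the columns of $F=Q^{-T}$. Let $U$ be the column space of $[\Lambda,\Lambda']$, so that $\dim U\le2h$.

*Step 1: the moment equations.* Equality of second moments gives
$$\mathrm{Id}+\Lambda\Lambda^T=QQ^T+\Lambda'\Lambda'^T. \tag{C.2}$$
Multiplying by $f_j$ shows that $y_j-f_j\in U$.

Differentiating the common quartic in the direction $f_j$ gives
$$\operatorname{Cov}(f_j^T\Sigma t,\,t^T\Sigma t)=\operatorname{Cov}(f_j^T\Sigma't,\,t^T\Sigma't).$$
For $t\perp U$, the left side is $\varphi_{f_j}(t)$, while $f_j^T\Sigma't=\omega'_j\,y_j^Tt=\omega'_j\,f_j^Tt$. Hence
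$$\varphi_{f_j}(t)=0\qquad\text{whenever } t\perp U\text{ and } t\perp f_j. \tag{C.3}$$

*Step 2: discarding at most $10h$ targets.* Let $r(T)=\dim(U|_{\mathcal I}\cap\mathbb R^T)$, and choose $T_0\subseteq\mathcal I$ to maximize $10r(T)-|T|$. Comparison with the empty set gives $|T_0|\le10r(T_0)\le20h$.

By Assumption 1, the column space of $\Lambda$, restricted to $\mathcal I$, has dimension $h$ and meets $\mathbb R^{T_0}$ trivially. Therefore $r(T_0)\le h$ and $|T_0|\le10h$.

Put $G=\mathcal I\setminus T_0$ and $N=U|_G$. For $T\subseteq G$, maximality gives
$$\dim(N\cap\mathbb R^T)=r(T_0\cup T)-r(T_0)\le|T|/10 .$$
Thus $N$ is 10-spread. The space $N^\perp$ consists of the vectors in $\mathbb R^G$ that are orthogonal to $U$. By (C.3) and Lemma 9, each $(f_j)_G$ has at most two nonzero entries.

*Step 3: few columns meet $G$.* Let $J=\{j:(f_j)_G\ne0\}$. We claim that $y_j\in U+\mathbb R^{\mathcal I}$ for $j\in J$.

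Otherwise there is $z\perp U$ with $z_{\mathcal I}=0$ and $f_j^Tz=y_j^Tz\ne0$. Any $t\in N^\perp$ can be made orthogonal to $f_j$ by adding a multiple of $z$. This leaves $\varphi_{f_j}(t)$ unchanged, because $c$ ignores coordinates outside $\mathcal I$. By (C.3), $\varphi_{f_j}$ vanishes on $N^\perp$. Lemma 9 then gives $(f_j)_G=0$, a contradiction.

The $y_j$ are linearly independent, so $|J|\le|\mathcal I|+2h$. Hence
$$|J|-|G|\le12h. \tag{C.4}$$

*Step 4: matching most of the targets.* Form a multigraph on $G$ with one edge for each $j\in J$, namely the support of $(f_j)_G$. Loops are allowed.

For $t\in N^\perp$ we have $t=\sum_jf_j\,y_j^Tt=\sum_jf_j\,f_j^Tt$. The symmetric matrix $K=F_{G,:}F_{G,:}^T-\mathrm{Id}$ therefore annihilates $N^\perp$, so its columns lie in $N$. Call a vertex *heavy* if its column of $K$ is nonzero, and *light* otherwise.

- A heavy vertex has at least nine other heavy vertices as neighbors, because a nonzero element of $N$ has at least ten nonzero entries.
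- A light vertex $i$ is joined to each neighbor $k\neq i$ by at least two edges, because $\sum_jF_{ij}F_{kj}=0$.

Consider a component with $a$ vertices and $b$ edges. The rows of $F$ are independent, so $b\ge a$. There are three cases.

- *The component has a heavy vertex.* Assign to each light vertex two edges leading to a neighbor that is closer to the heavy vertices. These edges are all distinct. The edges between heavy vertices number at least $9/2$ per heavy vertex. Hence $b\ge2a$.
- *All vertices are light and $b>a$.* A spanning tree gives $b\ge2(a-1)$. Hence $3b\ge2(a+1)+2(a-1)=4a$.
- *All vertices are light and $b=a$.* The same tree bound gives $a\le2$. The corresponding square submatrix of $F$ is orthogonal, since $K$ vanishes on these rows. We call such a component *clean*.

Every component that is not clean satisfies $a\le3(b-a)$. By (C.4), these components contain at most $36h$ vertices in total. The union $M$ of the clean components thus satisfies
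$$|\mathcal I\setminus M|\le46h. \tag{C.5}$$

*Step 5: constructing $O$.* Let a clean component have vertex set $M_0$ and edge set $J_0$. From $QF^T=\mathrm{Id}$ we get $\mathbf e_i=\sum_{j\in J_0}F_{ij}y_j$ for $i\in M_0$. Since $F_{M_0,J_0}$ is orthogonal,
$$Q_{:,J_0}=\mathrm{Id}_{:,M_0}F_{M_0,J_0},\qquad \sum_{j\in J_0}y_jy_j^T=\sum_{i\in M_0}\mathbf e_i\mathbf e_i^T .$$
Delete the columns belonging to clean components from $[\mathrm{Id},\Lambda]$ and from $[Q,\Lambda']$. Call the remaining matrices $W$ and $W'$. Equation (C.2) becomes $WW^T=W'W'^T$.

By (C.5) and Assumption 1, $\Lambda_{M,:}$ has rank $h$. Hence $W$ has full column rank $p-|M|+h$. The matrix $W'$ has $p-|M|+h'$ columns, so $h'=h$ and $W'=WO_0$ for an orthogonal $O_0$.

Assemble $O$ from $O_0$ and the matrices $F_{M_0,J_0}$. Take as blocks the clean components and $[p+h]\setminus M$. This proves properties 1 and 2. Both $\Xi$ and $\Xi'$ are block diagonal, and
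$$\Sigma=[\mathrm{Id},\Lambda]\,\Xi\,[\mathrm{Id},\Lambda]^T,\qquad \Sigma'=[\mathrm{Id},\Lambda]\,\Xi'\,[\mathrm{Id},\Lambda]^T .$$

*Step 6: lifting the fourth moments.* Choose disjoint sets $P_1,\dots,P_5\subseteq M$, each a union of at most $h$ clean components, such that every $\Lambda_{P_a,:}$ has rank $h$. A greedy choice succeeds: at each stage at most $46h+4\cdot2h=54h$ targets are unavailable, so the remaining rows have rank $h$ by Assumption 1.

Let $s=(t,g)\in\mathbb R^p\times\mathbb R^h$ be supported in a single block. Four of the five sets avoid this block, say $P_1,\dots,P_4$. Choose $\sigma_a\in\mathbb R^{P_a}$ with $\Lambda^T\sigma_a=g-\Lambda^Tt$, and put $t_a=t+\sigma_a$. Then $[\mathrm{Id},\Lambda]^Tt_a=s+(\sigma_a,0)$. Block diagonality gives
$$t_a^T\Sigma t_b=s^T\Xi s,\qquad t_a^T\Sigma't_b=s^T\Xi's\qquad(a\ne b).$$
The symmetrization of $C$ at $(t_1,t_2,t_3,t_4)$ is therefore $\operatorname{Var}(s^T\Xi s)$ in the first model and $\operatorname{Var}(s^T\Xi's)$ in the second. This proves (C.1).

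For property 4, construct $t_1,t_3$ from $s$ and $t_2,t_4$ from $\tilde s$, and evaluate $C$ itself. ∎

## D Proof of Theorem 4

Let $o_1,\dots,o_p$ be the first $p$ columns of $O$. They satisfy $\Xi'o_j=\omega'_jo_j$. Split each of them into *pieces*: one for each observed coordinate, and one for the whole latent part.

**Lemma 11.** *Let $o$ be one of $o_1,\dots,o_p$, and let $s_1$ be a nonzero piece of $o$, normalized to unit length. Then $s_1^T\Xi s_1=o^T\Xi o$ almost surely.*

*Proof.* The claim is trivial if there is only one nonzero piece. Otherwise write $o=\alpha s_1+\beta s_2$, where $s_2$ is the normalized sum of the other pieces and $\alpha\beta\ne0$. Put $\tilde o=-\beta s_1+\alpha s_2$.

Let $Z$ and $Z'$ be the restrictions of the quadratic forms $\Xi-\mathrm{Id}$ and $\Xi'-\mathrm{Id}$ to the plane spanned by $s_1,s_2$. Both have mean zero. The form $Z$ is diagonal in the basis $(s_1,s_2)$, and $Z'$ is diagonal in the basis $(o,\tilde o)$. The plane lies in one block, so two uses of (C.1) give
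$$\begin{aligned}\mathbb E\|Z\|_F^2&=\mathbb E(s_1^TZ's_1)^2+\mathbb E(s_2^TZ's_2)^2\le\mathbb E\|Z'\|_F^2\\&=\mathbb E(o^TZo)^2+\mathbb E(\tilde o^TZ\tilde o)^2=\mathbb E\|Z\|_F^2-2\,\mathbb E(o^TZ\tilde o)^2 .\end{aligned}$$
Hence $0=o^TZ\tilde o=\alpha\beta\,(s_2^T\Xi s_2-s_1^T\Xi s_1)$ almost surely. The claim follows because $o^T\Xi o=\alpha^2s_1^T\Xi s_1+\beta^2s_2^T\Xi s_2$. ∎

Together with (B.1), the lemma yields the following fact.

> (D.1) If $o_j$, $j\le p$, has a nonzero entry at some $i\in\mathcal I$, then all its other observed entries vanish.

*Total effects.* Fix $i\in\mathcal I$. If $o_j=\pm\mathbf e_i$ for some $j\le p$, then $y_j=\pm\mathbf e_i$, and so $A'_{:,j}$ is proportional to $A_{:,i}$. Otherwise (D.1) leaves two possibilities.

- The vector $\mathbf e_i$ lies in the span of the last $h$ columns of $O$. This happens for at most $h$ targets.
- Some $o_j$ equals $(\alpha\mathbf e_i,g)$ with $\alpha\neq0$ and $g\ne0$. The vectors $g$ for distinct targets are orthogonal, so this also happens for at most $h$ targets.

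This proves the claim about the columns of $A$.

Now let $O_{11}$ and $O_{21}$ be the observed and latent rows of $[o_1,\dots,o_p]$. Since $Q=O_{11}+\Lambda O_{21}$,
$$R=QR'=O_{11}R'+\Lambda O_{21}R'. \tag{D.2}$$

*Scenario 1: $O_{21}=0$.* Then $Q=O_{11}$ is orthogonal, so $R^TR=R'^TR'$. Taking inverses gives $\bar\Sigma_{X|H}=\bar\Sigma'_{X|H}$.

Let $i\in\mathcal I$. By (D.1), some column $j$ of $Q$ is $\pm\mathbf e_i$, and then row $i$ of $Q$ is $\pm\mathbf e_j^T$. It follows that
$$R'_{j,:}=\pm R_{i,:},\qquad (R'^{-1})_{:,j}=\pm(R^{-1})_{:,i}.$$
The diagonal entries of $R'$ and $R'^{-1}$ are nonzero, so $R_{ij}\ne0$ and $(R^{-1})_{ji}\ne0$. Both $R$ and $R^{-1}$ are lower triangular in a causal order of $\mathcal D$, which forces $j=i$. Dividing each row by its diagonal entry gives $B'_{i,:}=B_{i,:}$.

The columns of $Q$ indexed by $[p]\setminus\mathcal I$ are consequently supported outside $\mathcal I$. By (C.1), $\operatorname{Var}(\omega'_j)=\operatorname{Var}(o_j^T\Xi o_j)$, which is positive exactly for $j\in\mathcal I$. Thus (a) holds.

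*Scenario 2: $O_{21}\ne0$.* Since $R'$ is invertible, $v=O_{21}R'_{:,k}$ is nonzero for some $k$. By (D.2),
$$\Lambda v=R_{:,k}-O_{11}R'_{:,k}.$$
By (D.1), each column of $O_{11}$ has at most one nonzero entry in $\mathcal I$. Therefore
$$w\le\|(\Lambda v)_{\mathcal I}\|_0\le\|R_{:,k}\|_0+\|R'_{:,k}\|_0=2+\mathrm{ch}_{\mathcal D}(k)+\mathrm{ch}_{\mathcal D'}(k).$$

Next take a column $o=o_j$ with latent part $\beta g$, where $\beta\ne0$ and $\|g\|=1$. For $z\perp g$, put $s=(0,z)$. The vectors $o$ and $s$ are orthogonal and lie in the same block. Since $o^T\Xi's=0$, the polynomial
$$\tau\mapsto\operatorname{Var}\big((o+\tau s)^T\Xi'(o+\tau s)\big)$$
is even. By (C.1), so is its counterpart for $\Xi$. We have
$$o^T\Xi s=\beta\,g^T\Psi z,\qquad s^T\Xi s=z^T\Psi z,\qquad o^T\Xi o=g^T\Psi g,$$
where the last equality is Lemma 11. The vanishing of the coefficients of $\tau$ and $\tau^3$ says precisely that $g$ is an axis. Thus (b) holds.

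Under 2-equivalence, property 4 of Proposition 10 gives $\operatorname{Var}(g^T\Psi z)=0$ for all $z\perp g$. This variable has mean zero, so $g$ is an invariant direction. ∎

## E Proofs of Theorem 6 and Corollary 7

*Proof of Theorem 6.* By Theorem 4, the smallest number of latent variables is $h$. Let $\theta'$ be a 1-equivalent model with $h$ latent variables.

Suppose first that (b) holds. Then an axis exists, so $w>3d+3$ by hypothesis. Some node of $\mathcal D'$ has at least $w-2-d\ge2d+2$ children. Hence
$$\mathcal R_\gamma(\mathcal D',\mathcal I')\ge p(2d+2)>pd/2+pd+p\ge\mathcal R_\gamma(\mathcal D,\mathcal I),$$
and $\theta'$ is not a minimizer.

Suppose now that (a) holds. Then $\mathcal I'=\mathcal I$, and $\mathcal N(0,\bar\Sigma_{X|H})$ is Markov to $\mathcal D'$ and faithful to $\mathcal D$. Every d-separation of $\mathcal D'$ therefore holds in $\mathcal D$. So the skeleton and the moral graph of $\mathcal D'$ contain those of $\mathcal D$, and the penalty of $\theta'$ is at least that of $\theta$.

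Equality of the penalties forces equal skeletons. The v-structures then agree too, because the middle node of an unshielded triple is a collider exactly when it is absent from a set separating the endpoints. The targets have the same parents by (a), so $\mathcal D'\in\mathcal I\text{-MEC}(\mathcal D)$.

Conversely, let $\mathcal D'\in\mathcal I\text{-MEC}(\mathcal D)$. We use the construction of Gamella et al. (2022) and Taeb et al. (2021). By Markov equivalence, $\bar\Sigma_{X|H}=A'\bar\Omega'A'^T$ for a positive diagonal $\bar\Omega'$ and a matrix $B'$ supported on $\mathcal D'$. Faithfulness implies that $B'$ uses every edge.

For $i\in\mathcal I$, regression on the common parent set gives $B'_{i,:}=B_{i,:}$ and $\bar\Omega'_{ii}=\mathbb E\Omega_{ii}$. The identity $\bar\Sigma_{X|H}(\mathrm{Id}-B)^T=A\,\mathbb E\Omega$ and its primed version then give $A'_{:,i}=A_{:,i}$. Set
$$\Omega'=\bar\Omega'+\Omega-\mathbb E\Omega,\qquad\Gamma'=(\mathrm{Id}-B')A\Gamma,\qquad\Psi'=\Psi. \tag{E.1}$$
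This model has $\Sigma'=\Sigma$ almost surely and the same penalty as $\theta$. It is therefore a minimizer. ∎

*Proof of Corollary 7.* Give the perturbation laws the weak topology. Each class $\mathcal F_\rho(\bar h,\mathcal D',\mathcal I')$ is then compact, and $\mu$ is continuous on it. Its image either contains the population moments or has positive distance from them.

There are finitely many triples, and $\hat\mu-\mu(\theta)=O_P(m^{-1/2})$. With probability tending to one, a triple is therefore accepted exactly when its class contains a model 1-equivalent to $\theta$.

Take $\rho$ large enough to include the finitely many models (E.1). Then all the claimed triples are accepted. The penalty increases strictly when an edge or a target is added, so Theorem 6 shows that these triples are the only minimizers. ∎
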